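\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
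\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\umap}{\bu^{MAP}}
\newcommand{\uen}{\bu^{EnKF}_N}

\title{The Error of the Ensemble Kalman Filter for Inverse Problems:\\ Two-Sided Non-Asymptotic Bounds in Every Norm,\\ from Gaussian to Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance, in an arbitrary norm, between the Ensemble Kalman filter (EnKF) solution of a linear Gaussian inverse problem and the MAP point. The available non-asymptotic results are upper bounds in the Euclidean or the maximum norm, with constants that diverge as the noise vanishes. From the two roots of one scalar equation we construct an explicit error estimator $\cE_t$, where $t$ is the confidence exponent. It bounds the error from above for every ensemble size $N$ and every $t\ge1$. It also bounds the error from below whenever $t\le N$ and the ensemble has $\nu\ge3$ residual degrees of freedom. All constants are absolute. The result covers ensembles far smaller than the effective dimension, and it describes the passage from Gaussian tails for $t\ll\nu$ to the polynomial tails that can occur for $t\gg\nu$. In the Gaussian range we obtain the exact leading constant of the error quantiles. In the maximum norm, this gives an ensemble size requirement that involves the number of unknowns only through a logarithm and the effective dimension, and that stays bounded in the small noise limit.
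\end{abstract}

\section{Introduction}

Ensemble Kalman methods replace the covariance matrix in the Kalman update by a sample covariance built from $N$ random draws \cite{evensen,burgers}. They are used in data assimilation and in inverse problems \cite{iglesias}, where each draw costs a run of the model and $N$ must be small. Convergence as $N\to\infty$ is classical \cite{mandel}, but it does not tell a user how large the error is at an affordable $N$.

Furrer and Bengtsson \cite{furrer} initiated the study of sampling error in a single high-dimensional update. Al-Ghattas and Sanz-Alonso \cite{ags} proved Euclidean bounds governed by the effective rank of the prior covariance, and Sanz-Alonso and Waniorek \cite{sw} showed that such bounds are stable under mesh refinement. Time-uniform results for the filtering problem were recently obtained in \cite{dnr,csw}. Krishnanunni, Wittmer, Bui-Thanh and Nguyen \cite[Theorem 1]{kwbn} used Lagrangian duality to bound the error of one update in the maximum norm. Their sample size condition contains the parameter and data dimensions as factors. For noise covariance $\mu I$ their constant is of order $\mu^{-2}$, and their range of admissible accuracies shrinks with $\mu$. The constants in \cite{ags} also diverge as $\mu\to0$. Neither \cite{ags} nor \cite{kwbn} gives a matching lower bound.

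In this work we replace Theorem 1 of \cite{kwbn} by a two-sided estimate with absolute constants. The setting is the same. We are given $A\in\R^{m\times n}$, data $\bd\in\R^m$, a prior mean $\bu_0$, and positive definite prior and noise covariances $C$ and $\Sigma$. Draw independent $\del^{(i)}\sim\mathcal N(0,C)$ and $\sig^{(i)}\sim\mathcal N(0,\Sigma)$, $i=1,\dots,N$, with averages $\overline\del,\overline\sig$, and put $\Omega=N^{-1/2}[\del^{(1)},\dots,\del^{(N)}]$. The EnKF solution is
\begin{equation}\label{enkf}
\uen=\bu_0+\overline\del+\Omega\Omega^TA^T\big(\Sigma+A\Omega\Omega^TA^T\big)^{-1}\big(\bd+\overline\sig-A(\bu_0+\overline\del)\big).
\end{equation}
For $z>0$, the posterior covariance and the MAP point of the rescaled prior $\mathcal N(\bu_0,zC)$ are
\[
C_z=\big((zC)^{-1}+A^T\Sigma^{-1}A\big)^{-1},\qquad \bu_z=\bu_0+C_z\bb,\qquad\text{where }\ \bb=A^T\Sigma^{-1}(\bd-A\bu_0).
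\]
Thus $\umap=\bu_1$. We fix any norm $\|\cdot\|$ on $\R^n$ and study $e_{\bu}=\|\uen-\umap\|$.

Let $h_1,\dots,h_n$ be the eigenvalues of $C^{1/2}A^T\Sigma^{-1}AC^{1/2}$. Our estimator is built from the function
\begin{equation}\label{Phi}
\Phi(z)=Nz-N\log z+\sum_{j}\log(1+zh_j),
\end{equation}
which is strictly convex in $\log z$ and diverges at $0$ and $\infty$. Let $\theta\in(0,1]$ be its minimizer, and call
\[
\nu=N-\sum_j\Big(\frac{\theta h_j}{1+\theta h_j}\Big)^2\in(0,N]
\]
the number of \emph{residual degrees of freedom}. For $t>0$, let $z_-<\theta<z_+$ be the two solutions of $\Phi(z)=\Phi(\theta)+t$, and set
\begin{equation}\label{Vt}
\ell_t=\log\frac{z_+}{z_-},\qquad D_t=C_{z_+}-C_{z_-},\qquad V_t=\frac{C_{z_+}}{N}+\frac{\bb^TD_t\bb}{t}\,D_t .
\end{equation}
For a covariance matrix $V$ and a standard Gaussian vector $\bz$, write
\[
\varsigma(V)=\sup_{\bw^T\bw\le1}\|V^{1/2}\bw\|,\qquad M_t(V)=\E\|V^{1/2}\bz\|+\sqrt{2t}\,\varsigma(V).
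\]
The error estimator is
\begin{equation}\label{Et}
\cE_t=\|\bu_\theta-\umap\|+M_t(V_t).
\end{equation}
Our main result, Theorem \ref{main}, gives an absolute constant $K$ such that
\[
\Pb[e_{\bu}>K\cE_t]\le Ke^{-t/K}\qquad\text{and}\qquad \Pb[e_{\bu}\ge\cE_t/K]\ge e^{-Kt}
\]
whenever $\nu\ge3$ and $1\le t\le N$. With an extra factor $1+\ell_t$ in the probability, the upper bound holds for all $N$ and all $t\ge1$. When $t\ll\nu$, the theorem determines the quantiles of $e_{\bu}$ up to a factor $1+o(1)$.

Section \ref{sec:norm} normalizes the problem. Section \ref{sec:law} derives a formula for the law of the update, which is our main tool. Section \ref{sec:main} proves the error estimates and compares them with related work. Section \ref{sec:ex} evaluates them on two model problems.

\section{Reformulation of the Ensemble Kalman Filter in Normalized Coordinates}\label{sec:norm}

Boldface letters are vectors, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{op}$ is the spectral norm, and $\phi$ is the standard Gaussian density in any dimension. For an index set $S$, the vector $\bx_S$ keeps only the entries of $\bx$ in $S$. The letter $K$ denotes an absolute constant that may change from one occurrence to the next. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants; for matrices, $\asymp$ refers to the semidefinite order $\preceq$.

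We use the following standard facts. Here $\bXi\sim\mathcal N(0,V)$, $t\ge1$, and $\|\cdot\|$ may be a seminorm.
\begin{itemize}
\item[(F1)] $M_t$ is monotone and subadditive in $V$, and $\bv\bv^T\preceq V$ implies $\|\bv\|\le\varsigma(V)$. The variable $\|\ba+\bXi\|$ has variance at most $\varsigma(V)^2$, and it deviates from its mean in a given direction by more than $\sqrt{2t}\,\varsigma(V)$ with probability at most $e^{-t}$ \cite{blm}. In particular, $\Pb[\|\bXi\|>M_t(V)]\le e^{-t}$.
\item[(F2)] $\Pb\big[\|\ba+\bXi\|\ge(\|\ba\|+M_t(V))/K\big]\ge e^{-t}/2$. Indeed, $\|\ba+\bXi\|$ reaches each of the levels $\|\ba\|$, $\E\|\bXi\|-\varsigma(V)$ and $\sqrt t\,\varsigma(V)$ with at least this probability. For the first, use symmetry. For the other two, reduce to $\ba=0$ by Anderson's inequality \cite{anderson}, then use the median and a single linear functional, respectively.
\item[(F3)] If $X=a_0+\sum_ja_j\zeta_j^2$ with $a_0\ge0$ and $a_j\in[0,1]$, then $\Pb[|X-\E X|>2\sqrt{x\E X}+2x]\le2e^{-x}$ for $x>0$ \cite{lm}.
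\item[(F4)] If $f\neq0$ is a polynomial of degree at most $4$, then $\Pb[|f(\bz)|\le\epsilon^4\|f(\bz)\|_{L^2}]\le K\epsilon$ for $\epsilon>0$ \cite{cw}.
\end{itemize}

The quantities \eqref{enkf}--\eqref{Et} transform covariantly under affine changes of $\bu$, and the norm is arbitrary. In the proofs we may therefore assume that $\bu_0=0$, $C=I$ and $H:=A^T\Sigma^{-1}A=\operatorname{diag}(h_j)$. Put
\[
R_z=(I+zH)^{-1},\qquad P_z=I-R_z,\qquad\text{so that}\qquad C_z=zR_z,\quad HC_z=P_z,\quad C_{z'}-C_z=(z'-z)R_zR_{z'}.
\]
When $z$ is clear we write $R,P$, with diagonal entries $R_j,P_j$. We will often use the following observation:
\begin{equation}\label{slow}
\text{multiplying $z$ by $e^y$ changes each of $P_j,\ R_j,\ P_jR_j,\ zR_j$ by a factor in $[e^{-|y|},e^{|y|}]$.}
\end{equation}

The matrix $G=\sqrt N\,\Omega$ has independent standard Gaussian entries. With $\Gamma=NI+G^THG$ and $\mathbf 1=(1,\dots,1)^T$, equation \eqref{enkf} becomes
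\[
\uen=G\Gamma^{-1}\big(G^T(\bb+A^T\Sigma^{-1}\overline\sig)+\mathbf 1\big).
\]
Let $\bxi\in\R^n$ and $\bg_0\in\R^N$ be further independent standard Gaussian vectors, let $\gamma=|\bg_0|/\sqrt N$, and define
\[
\bX(\alpha)=G\Gamma^{-1}\big(G^T(\bb+N^{-1/2}H^{1/2}\bxi)+\alpha\,\bg_0/\gamma\big),\qquad\alpha\in\R .
\]
By rotation invariance of $G$, the vector $\uen$ has the law of $\bX(1)$. The affine function $\bX(\cdot)$ is independent of $\gamma$, and its law is invariant under $\alpha\mapsto-\alpha$.

It is easier to analyze $\bX(\gamma)$. Append the row $\bg_0^T$ to $G$ and the eigenvalue $h_{n+1}=0$ to $H$. This changes neither $\Gamma$ nor $\Phi$. Then $\bX(\gamma)$ consists of the first $n$ entries of
\begin{equation}\label{xhat}
\hat\bx(\bc)=G\Gamma^{-1}G^T\bc\qquad\text{at}\qquad \bc=\big(\bb+N^{-1/2}H^{1/2}\bxi,\ 1\big).
\end{equation}
From now on we work in $\R^{n+1}$, where $\|\cdot\|$ is the seminorm that ignores the last entry.

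Finally, let $\Lambda(y)=\Phi(\theta e^y)-\Phi(\theta)$ and $y_\pm=\log(z_\pm/\theta)$. We always pair $y$ with $z=\theta e^y$. Then
\[
\Lambda'(y)=Nz+\tr P_z-N,\qquad \Lambda''(y)=Nz+\tr P_zR_z,\qquad \Lambda(0)=\Lambda'(0)=0,\qquad\Lambda''(0)=\nu .
\]

\begin{lemma}[Properties of $\Lambda$]\label{lem:L}
Let $t>0$ and $k_t=\Lambda'(y_+)-\Lambda'(y_-)=N(z_+-z_-)+\tr HD_t$.
\begin{enumerate}
\item $\nu e^{-|y|}\le\Lambda''(y)\le\nu e^{|y|}$ and $\Lambda(y)\ge\nu\max\{|y|-1,\ \frac13\min(y^2,|y|)\}$. In particular, $\ell_t\le2+2t/\nu$.
\item $|\Lambda'|\le\nu+2\Lambda$ and $\Lambda''\le2\nu+2\Lambda$.
\item If $t\le\nu$, then $|y_\pm|\asymp\sqrt{t/\nu}$ and $D_t\asymp\sqrt{t/\nu}\,\theta R_\theta^2$. If $t\ge\nu$, then $KD_t\succeq\theta R_\theta^2$.
\item $k_t+t\|HD_t\|_{op}\asymp t+\sqrt{t\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from \eqref{slow} by integrating twice. Since $|\Lambda'''|\le\Lambda''$, we have $\Lambda''\le\nu+|\Lambda'|$. Hence $|\Lambda'|\le\nu|y|+\Lambda\le\nu+2\Lambda$, which gives item 2. Item 3 follows from item 1, from $D_t=(z_+-z_-)R_{z_-}R_{z_+}$, and from the monotonicity of $D_t$ in $t$.

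For item 4, note that $HD_t=P_{z_+}-P_{z_-}\preceq I$. If $t\le\nu$, items 1 and 3 give $k_t\asymp\sqrt{t\nu}$, and we are done. If $t\ge\nu$, item 2 gives $k_t\le6t$, so only the lower bound remains. By convexity $k_t\ge t/\ell_t$, so we may assume $\ell_t\ge4$ and $\|HD_t\|_{op}<1/4$. Then no $j$ satisfies $z_-h_j<1<z_+h_j$. With $S=\{j:z_-h_j\ge1\}$ we have
\[
\Lambda'=\Big(Nz+\sum_{j\notin S}P_j\Big)-\sum_{j\in S}R_j+(|S|-N).
\]
On $[y_-,y_+]$, both the first bracket and $\sum_{j\in S}R_j$ are at most $2\Lambda''$. If $|S|\le N$, integrate $\Lambda'\le2\Lambda''$ over $[0,y_+]$. Otherwise integrate $-\Lambda'\le2\Lambda''$ over $[y_-,0]$. In both cases $t\le2k_t$.
\end{proof}

\section{Derivation of the Law of the Update from Its Optimality Condition}\label{sec:law}

In this section $\bc\in\R^{n+1}$ is fixed, with last entry $1$. We compute the law of $\hat\bx=\hat\bx(\bc)$ by an elementary instance of the Kac--Rice method \cite{aw}. Define
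\[
\bv=\bc-H\bx,\qquad\psi(\bx)=\bx^T\bv,\qquad \mathcal O=\{\psi>0\},\qquad s=\sqrt{\psi(\bx)/N},
\]
and, for $\bx,\bar\bx\in\mathcal O$,
\begin{equation}\label{Psi}
\Psi(\bx,\bar\bx)=\psi(\bx)+\psi(\bar\bx)+|H^{1/2}(\bx-\bar\bx)|^2=\bx^T(\bc-H\bar\bx)+\bar\bx^T(\bc-H\bx).
\end{equation}

\begin{lemma}[Gaussian coordinates on $\mathcal O$]\label{lem:Q}
Let $\bar\bx\in\mathcal O$, and let $T$ be diagonal and positive definite. The relation $\bx=\bar\bx+sT\bz$ is a bijection between $\bx\in\mathcal O$ and $\bz\in\R^{n+1}$. If $\bz$ is standard Gaussian, the law $\Qb_{\bar\bx,T}$ of $\bx$ has density
\begin{equation}\label{Qdens}
\frac{\phi(\bz)\,\Psi(\bx,\bar\bx)}{2\psi(\bx)\,s^{n+1}\det T}.
\end{equation}
Moreover, if $t\ge1$ and $\Pb[N+\bz^THT^2\bz>k]\le e^{-t}/4$, then for every $\ba$,
\begin{equation}\label{pair}
\Qb_{\bar\bx,T}\Big[\|\bx-\ba\|\ge M_t\big(\psi(\bar\bx)T^2/k\big)/K\Big]\ge e^{-t}/8 .
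\end{equation}
\end{lemma}

\begin{proof}
For given $\bz$, the equation $Ns^2=\psi(\bar\bx+sT\bz)$ reads
\begin{equation}\label{quad}
(N+\bz^THT^2\bz)s^2-s\,\bz^TT(\bc-2H\bar\bx)-\psi(\bar\bx)=0 .
\end{equation}
It has exactly one positive root $s(\bz)$, which proves bijectivity. The Jacobian of $\bx\mapsto T^{-1}(\bx-\bar\bx)/s$ is $s^{-n-1}(\det T)^{-1}\big(1-\nabla\psi^T(\bx-\bar\bx)/(2\psi)\big)$. Expanding the quadratic $\psi$ about $\bx$ shows that the last factor is $\Psi/(2\psi)$. This gives \eqref{Qdens}.

The other root of \eqref{quad} is $-s(-\bz)$, so $s(\bz)s(-\bz)=\psi(\bar\bx)/(N+\bz^THT^2\bz)$. By (F2), the symmetric event on which $N+\bz^THT^2\bz\le k$ and $\|T\bz\|\ge M_t(T^2)/K$ has probability at least $e^{-t}/4$. On this event,
\[
\|\bx(\bz)-\bx(-\bz)\|=\big(s(\bz)+s(-\bz)\big)\|T\bz\|\ge2\sqrt{\psi(\bar\bx)/k}\;M_t(T^2)/K .
\]
One of the two points is at least half this distance from $\ba$, and \eqref{pair} follows by symmetry.
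\end{proof}

The basic choice is $\bar\bx=\bx_z:=C_z\bc$ and $T=R_z$, for which $\psi(\bx_z)=|\bx_z|^2/z$. We call the resulting law $\Qb_z$. For this choice put
\[
\be=\frac{\bx_z}{|\bx_z|},\qquad r=\frac{|\bx_z|}{s},\qquad \beta=\be^T(R-P)\bz,\qquad\kappa=Nz+\bz^TPR\bz .
\]
Then $\E\kappa=\Lambda''(y)$ and $z\Psi(\bx,\bx_z)/s^2=r^2+\kappa$. Equation \eqref{quad} becomes
\begin{equation}\label{r}
r^2+\beta r=\kappa,\qquad\text{and hence}\qquad|r-\sqrt\kappa|\le|\beta| .
\end{equation}
The vectors
\[
\bg=\bx/s=r\be+R\bz,\qquad\bq=z\bv/s=r\be-P\bz
\]
satisfy $\bg-\bq=\bz$ and $\bg^T\bq=Nz$. For an index set $S$ with $|S|\le N$, let $h_S=\prod_{j\in S}h_j$ and
\[
p_z(S)=\frac{N^{N-|S|}h_S}{(N-|S|)!}\,e^{-\Phi(z)},\qquad Q_S=\big(N-|S|+|\bg_S|^2\big)|\bq_{S^c}|^2+(\bg_S^T\bq_S)^2 .
\]

\begin{proposition}[Law of the update]\label{prop:law}
For every measurable $f\ge0$,
\begin{equation}\label{law}
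\E f(\hat\bx)=\int_0^\infty\E_{\bz}\big[w_z(\bz)\,f(\bx_z+sR_z\bz)\big]\frac{dz}{z},\qquad w_z(\bz)=\frac{2}{r^2+\kappa}\sum_{|S|\le N}p_z(S)Q_S .
\end{equation}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item We have $\hat\bx=G\bw$, where $\bw=\Gamma^{-1}G^T\bc$ is characterized by the optimality condition $N\bw=G^T(\bc-HG\bw)$. With the first $n$ rows of $G$ fixed, $\bw$ is an affine function of the last row, and $d\bg_0=\det\Gamma\,d\bw$. We use $\bw$ as the integration variable. By rotation invariance we may take $\bw=(s,0,\dots,0)^T$ and replace $d\bw$ by $\omega_Ns^{N-1}ds$, where $\omega_N$ is the area of the unit sphere in $\R^N$.

Let $\bg$ be the first column of $G$, so that $\bx=s\bg$. The optimality condition says that $\psi(\bx)=Ns^2$ and that the other columns are orthogonal to $\bv$. The last entry of $\bv$ is $1$. Integrating over the first $n$ entries of one such column therefore gives $(\sqrt{2\pi}|\bv|)^{-1}$ times an expectation over $\mathcal N(0,I-\hat\bv\hat\bv^T)$, where $\hat\bv=\bv/|\bv|$. Denote the expectation over these $N-1$ columns by $\E'$. The map $(s,g_1,\dots,g_n)\mapsto\bx$ is a bijection onto $\mathcal O$ with Jacobian $2Ns^{n+1}$. Hence $\hat\bx$ has on $\mathcal O$ the density
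\begin{equation}\label{dens}
\frac{\omega_N}{2Ns^{n+1}}\Big(\frac{s}{\sqrt{2\pi}\,|\bv|}\Big)^{N-1}\phi(\bg)\;\E'\det\Gamma .
\end{equation}

\item Expansion in principal minors gives $\det\Gamma=\sum_{|S|\le N}N^{N-|S|}h_S\det(G_SG_S^T)$, where $G_S$ consists of the rows in $S$. As a matrix of order $|S|$, $G_SG_S^T=\bg_S\bg_S^T+\mathcal W$, where $\mathcal W$ is Wishart with $N-1$ degrees of freedom and scale $\Delta=I-\hat\bv_S\hat\bv_S^T$. By the Cauchy--Binet formula, the expectation of an $i\times i$ minor of $\mathcal W$ is $(N-1)\cdots(N-i)$ times the same minor of $\Delta$. We also have
\[
\det(\mathcal W+\bg_S\bg_S^T)=\det\mathcal W+\bg_S^T\operatorname{adj}(\mathcal W)\bg_S,\quad\det\Delta=|\hat\bv_{S^c}|^2,\quad\operatorname{adj}\Delta=|\hat\bv_{S^c}|^2I+\hat\bv_S\hat\bv_S^T .
\]
Since $\hat\bv=\bq/|\bq|$, it follows that for every $z>0$,
\[
\E'\det\Gamma=(N-1)!\;\frac{e^{Nz}}{z^N\det R_z}\;|\bq|^{-2}\sum_Sp_z(S)Q_S .
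\]

\item Since $|\bq|$ is proportional to $z$, we have
\[
1=a_N^{-1}\int_0^\infty|\bq|^{N+1}e^{-|\bq|^2/2}\,\frac{dz}z,\qquad a_N=\int_0^\infty u^Ne^{-u^2/2}du .
\]
Multiply \eqref{dens} by this identity and insert item 2 under the integral. Now $s/|\bv|=z/|\bq|$, so the powers of $|\bq|$ cancel. Next, $\phi(\bg)e^{Nz-|\bq|^2/2}=\phi(\bz)$, because $\bg^T\bq=Nz$. Finally, $\omega_N(2\pi)^{-(N-1)/2}(N-1)!=2a_N$ by Legendre's duplication formula. The density becomes
\[
\int_0^\infty\frac{\phi(\bz)}{Nz\,s^{n+1}\det R_z}\sum_Sp_z(S)Q_S\;\frac{dz}z .
\]
By \eqref{Qdens}, the integrand is $w_z$ times the density of $\Qb_z$.\qedhere
\end{enumerate}
\end{proof}

Formula \eqref{law} has a probabilistic reading. On $(0,\infty]$, place a Poisson process of rate $N$ and independent points $Z_j$ with $\Pb[Z_j\le z]=(P_z)_{jj}$. Let $Y_z$ count all the points in $(0,z]$. Then $p_z(S)$ is the probability that $Y_z=N$ and $\{j:Z_j\le z\}=S$. Let $Z$ be the $N$-th smallest point, and let $S=\{j:Z_j\le Z\}$. The point $Z$ is either a Poisson point or one of the $Z_j$, whose density is $P_jR_j/z$. So $(Z,S)$ has law $p_z(S)\,\bar U_1\,dz/z$, where
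\[
\bar U_1=N-|S|+\sum_{j\in S}R_j .
\]
Taking $\bz$ independent of the points, we can rewrite \eqref{law} as
\begin{equation}\label{law2}
\E f(\hat\bx)=\E\big[L\,f(\bx_Z+sR_Z\bz)\big],\qquad L=\frac{2Q_S}{(r^2+\kappa)\bar U_1}.
\end{equation}
By \eqref{slow}, the variable $y=\log(Z/\theta)$ has a density of the form
\begin{equation}\label{ydens}
m_0\,e^{-\Lambda(y)+\vartheta(y)},\qquad|\vartheta(y)|\le|y|,\qquad m_0\ \text{constant}.
\end{equation}

To control $Q_S$, put $\beta_1=\be_S^T\bz$, $\beta_2=-\be_{S^c}^T\bz$, and
\[
U_1^0=N-|S|+\bz_S^TR\bz_S,\qquad U_2^0=Nz+\bz_{S^c}^TP\bz_{S^c},\qquad U_i=U_i^0+r\beta_i .
\]
With $\alpha=\bg_S^T\bq_S$, the relations $\bg-\bq=\bz$ and $\bg^T\bq=Nz$ give $N-|S|+|\bg_S|^2=U_1+\alpha$ and $|\bq_{S^c}|^2=U_2-\alpha$. Thus $-U_1\le\alpha\le U_2$, and $Q_S=U_1U_2+\alpha(U_2-U_1)$ is affine in $\alpha$. Evaluating at the endpoints,
\begin{equation}\label{sandwich}
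\min(U_1^2,U_2^2)\le Q_S\le\max(U_1^2,U_2^2).
\end{equation}
The means $\bar U_i=\E_{\bz}U_i^0$ coincide at $z=\theta$, because $\Lambda'(0)=0$. Their common value is $W=N-\sum_{j\in S}(P_\theta)_{jj}$. By \eqref{slow} and the Cauchy--Schwarz inequality,
\begin{equation}\label{W}
e^{-|y|}W\le\bar U_i\le e^{|y|}W,\qquad W\ge N-\sqrt{N\tr P_\theta^2}\ge\nu/2 .
\end{equation}

\section{Two-Sided Non-Asymptotic Results for the Linear Inverse Problem}\label{sec:main}

With $\bc$ as in \eqref{xhat}, the error splits into a bias, a Gaussian term and the sampling error of the gain:
\begin{equation}\label{decomp}
\bX(\gamma)-\umap=(\bu_\theta-\umap)+N^{-1/2}C_\theta H^{1/2}\bxi+\big(\hat\bx(\bc)-C_\theta\bc\big).
\end{equation}
Proposition \ref{prop:L} estimates the weight $L$ for large $\nu$. Propositions \ref{prop:up} and \ref{prop:low} show that the last term of \eqref{decomp} has size
\[
\mathcal M_t(\bc)=M_t\Big(\frac{\bc^TD_t\bc}{t}\,D_t\Big).
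\]
Proposition \ref{prop:rand} allows $\bc$ to be random, and Proposition \ref{prop:gauss} refines the estimates when $t\ll\nu$. Theorem \ref{main} combines them.

\begin{proposition}[Estimation for the weight]\label{prop:L}
There is an absolute constant $K_0$ with the following properties. Let $\nu\ge K_0$ and $\eta=\operatorname{sgn}(y)\sqrt{2\Lambda(y)}$. Then $\E L^2\le K$, and the density of $\eta$ is at most $Ke^{-\eta^2/4}$. If also $1\le t\le\nu/K_0$ and $\epsilon=\sqrt{t/\nu}$, this density equals $(1+O(\epsilon))\phi(\eta)$ for $|\eta|\le3\sqrt t$, and there is an event $\mathcal A$ with $\Pb[\mathcal A^c]\le Ke^{-2t}$ on which
\[
|\eta|\le3\sqrt t,\qquad y=\eta/\sqrt\nu+O(\epsilon^2),\qquad|y|\le1,\qquad r^2=\nu(1+O(\epsilon)),\qquad|L-1|\le K\epsilon\le\tfrac12 .
\]
\end{proposition}

\begin{proof}
\begin{enumerate}
\item The change of variable $y\mapsto\eta$ is the classical signed root transformation \cite{bn}. By Lemma \ref{lem:L}, both $\Lambda'(y)/(\nu y)$ and $\eta^2/(\nu y^2)$ lie in $[e^{-|y|},e^{|y|}]$, and $|y|\le2(|\eta|/\sqrt\nu+\eta^2/\nu)$. Since $d\eta/dy=\Lambda'/\eta$, formula \eqref{ydens} shows that the density of $\eta$ is proportional to $\phi(\eta)e^{\vartheta'}$, with $|\vartheta'|\le\frac52|y|\le5(|\eta|/\sqrt\nu+\eta^2/\nu)$. For large $K_0$ the normalizing factor is therefore $1+O(\nu^{-1/2})$. This proves the claims about $\eta$ and $y$, and it also gives $\E e^{24|y|}\le K$.

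\item Let $W_*=N-\sum_j(P_\theta)_{jj}\mathbf 1_{\{Z_j\le\theta\}}$. Exactly $|Y_\theta-N|$ points lie between $\theta$ and $Z$, so $|W-W_*|\le|Y_\theta-N|$. The variables $W_*$ and $Y_\theta$ have means $\nu$ and $N$, and variances at most $\nu$. Bernstein's inequality gives
\[
\Pb\big[|W-\nu|>K(\sqrt{x\nu}+x)\big]\le4e^{-x},\qquad x>0 .
\]
Given the points, (F3) applies to $U_1^0,U_2^0,\kappa$, while $\beta,\beta_1,\beta_2$ are centered Gaussians of variance at most $1$. Combine this with item 1, \eqref{r} and \eqref{W}. Outside an event of probability $Ke^{-2t}$, we have $|\eta|\le3\sqrt t$, and each of $U_1,U_2,\bar U_1,\kappa,r^2$ equals $\nu(1+O(\epsilon))$. By \eqref{sandwich}, $L=1+O(\epsilon)$ there.

\item Let $\kappa_\theta$ be the value of $\kappa$ at $z=\theta$. By \eqref{slow}, \eqref{sandwich} and \eqref{W},
\[
L\le4e^{2|y|}\max(U_1^2,U_2^2)/(\nu\kappa_\theta).
\]
Given the points, the $L^{12}$ norm of $U_i$ is at most $Ke^{|y|}W$. By items 1 and 2, $\|U_i^2\|_{L^6}\le K\nu^2$. Concavity of the logarithm gives $\E e^{-\lambda\kappa_\theta}\le(1+2\lambda)^{-\nu/2}$ for $\lambda>0$. Integrating against $\lambda^5d\lambda$ yields $\|1/\kappa_\theta\|_{L^6}\le K/\nu$. H\"older's inequality now gives $\E L^2\le K$.\qedhere
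\end{enumerate}
\end{proof}

The next two propositions hold for every $\bc\in\R^{n+1}$. Both $\hat\bx(\bc)$ and $\mathcal M_t(\bc)$ are homogeneous and continuous in $\bc$. By scaling and Fatou's lemma, it suffices to prove them when the last entry of $\bc$ is $1$.

\begin{proposition}[Upper estimate for the sampling error]\label{prop:up}
For all $N\ge1$ and $t\ge1$,
\[
\Pb\big[\|\hat\bx(\bc)-C_\theta\bc\|>K\mathcal M_t(\bc)\big]\le K(1+\ell_t)e^{-t/16}.
\]
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Fix $z$ with $\Lambda(y)\le t/4$. We first show that
\begin{equation}\label{upz}
\Qb_z\big[\|\bx-C_\theta\bc\|>K\mathcal M_t(\bc)\big]\le4e^{-t/8}.
\end{equation}
Let $[z_1,z_2]$ be the largest subinterval of $[z_-,z_+]$ with $z_1z_2=z^2$. It shares an endpoint with $[z_-,z_+]$, so $\Lambda(y_1)+\Lambda(y_2)\ge t$. Put
\[
\lambda=\frac{z_1+z_2-2z}{2z},\qquad T=(R_{z_1}R_{z_2})^{1/2},\qquad J=I+2\lambda PR=R^2T^{-2}.
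\]
Then
\[
\E e^{-\lambda\kappa}=e^{-\lambda Nz}(\det J)^{-1/2}=\exp\Big(\Lambda(y)-\frac{\Lambda(y_1)+\Lambda(y_2)}2\Big)\le e^{-t/4},
\]
so $\lambda\kappa\ge t/8$ outside an event of probability $e^{-t/8}$.

Let $\mathcal I=\{j:2\lambda P_jR_j\le1\}$. On $\mathcal I$ we have $J_{jj}\le2$, and off $\mathcal I$ we have $J_{jj}\le4\lambda P_jR_j$. Hence $|J^{1/2}\bz_{\mathcal I^c}|\le2\sqrt{\lambda\kappa}$ always. Outside a further event of probability $3e^{-t}$, (F1) gives
\[
|\be^T(R-P)\bz_{\mathcal I}|\le2\sqrt t\,|J^{-1/2}\be|,\qquad\|R\bz_{\mathcal I}\|\le\sqrt2\,M_t(T^2).
\]
Off these two events, $|\beta|\le8\sqrt{\lambda\kappa}\,|J^{-1/2}\be|$.

\item Define
\[
\mathcal B=(z_2-z_1)^2\,\bc^TT^2\bc=4\lambda(2+\lambda)\,\bx_z^TJ^{-1}\bx_z .
\]
Since $J\preceq(1+\lambda/2)I$, we have $\lambda r^2\le\mathcal B/s^2$. Also $\lambda r|J^{-1/2}\be|\le\sqrt{\mathcal B}/s$. So \eqref{r} gives $\lambda\kappa\le\mathcal B/s^2+8\sqrt{\lambda\kappa\mathcal B}/s$. It follows that $s\sqrt{\lambda\kappa}\le9\sqrt{\mathcal B}$, and then that $s\le K\sqrt{\mathcal B/t}$. Using $R=TJ^{1/2}$,
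\[
s\|R\bz\|\le\sqrt2\,sM_t(T^2)+2s\sqrt{\lambda\kappa}\,\varsigma(T^2)\le KM_t(\mathcal BT^2/t)\le K\mathcal M_t(\bc).
\]
The last step uses $(z_2-z_1)T^2=C_{z_2}-C_{z_1}\preceq D_t$. The diagonal entries of $C_z-C_\theta$ are bounded in absolute value by those of $D_t$. Thus $|D_t^{-1/2}(\bx_z-C_\theta\bc)|^2\le\bc^TD_t\bc$, and so $\|\bx_z-C_\theta\bc\|\le\mathcal M_t(\bc)$. This proves \eqref{upz}.

\item Suppose $\nu\ge K_0$. By Proposition \ref{prop:L}, $\Pb[\Lambda(y)>t/4]\le Ke^{-t/8}$ and $\E L^2\le K$. The claim follows from \eqref{law2}, \eqref{upz} and the Cauchy--Schwarz inequality.

\item Suppose $\nu<K_0$. We bound $w_z$ directly. In this item $z$ is fixed, $S=\{j:Z_j\le z\}$, and $\Pi=Y_z-|S|$ is the Poisson count. Let $\E_*$ be the expectation over the points, so that $\sum_Sp_z(S)Q_S=\E_*[\mathbf 1_{\{Y_z=N\}}Q_S]$. Put
\[
a=\Pi+|R\bz_S|^2,\qquad a'=|P\bz_{S^c}|^2,\qquad\beta'=\be_S^T(R-P)\bz,\qquad F=a+a'+r^2+\kappa+\beta'^2 .
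\]
We have $|\bg_S^T\bq_S|\le r^2+\kappa+r|\beta'|$. On $\{Y_z=N\}$ it follows that
\[
Q_S\le4(a+r^2)(a'+r^2)+2(r^2+\kappa)^2+2r^2\beta'^2\le4aa'+6(r^2+\kappa)F .
\]
As functions of the independent variables $\Pi$ and $\mathbf 1_{\{j\in S\}}$, the quantities $a$ and $Y_z$ are increasing and $a'$ is decreasing. Moreover $\E_*a\le\kappa$ and $\E_*a'\le\kappa$. By Harris' inequality \cite{blm}, an increasing and a decreasing function of independent variables are nonpositively correlated. Therefore
\[
\E_*[\mathbf 1_{\{Y_z=N\}}aa']\le\kappa\min\big(\E_*[\mathbf 1_{\{Y_z\ge N\}}a],\ \E_*[\mathbf 1_{\{Y_z\le N\}}a']\big).
\]
Hence $w_z\le K\,\E_*[\mathbf 1_{\mathcal Y}F]$, where $\mathcal Y=\{Y_z\ge N\}$ if $z\le\theta$ and $\mathcal Y=\{Y_z\le N\}$ if $z>\theta$. In both cases $\Pb[\mathcal Y]\le\E(\theta/z)^{Y_z-N}=e^{-\Lambda(y)}$.

Each of $a,a',\kappa$ has mean at most $\Lambda''$ and variance at most $3\Lambda''$, and $r^2\le2\kappa+2\beta^2$. So $\E F^2\le K(1+\Lambda'')^2$, and Lemma \ref{lem:L} gives $\|w_z\|_{L^2}\le K(1+\Lambda)e^{-\Lambda/2}$. Apply the Cauchy--Schwarz inequality in \eqref{law}, using \eqref{upz} where $\Lambda\le t/4$. The probability to be estimated is at most
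\[
Ke^{-t/16}\int(1+\Lambda)e^{-\Lambda/4}dy\le Ke^{-t/16}\int e^{-\Lambda/8}dy\le K\ell_te^{-t/16}.
\]
The last step holds because, by convexity, $\Lambda(y)\ge ty/y_\pm$ beyond $y_\pm$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}[Lower estimate for the sampling error]\label{prop:low}
If $\nu\ge3$, then for all $t\ge1$ and all $\ba$,
\[
\Pb\big[\|\hat\bx(\bc)-\ba\|\ge\mathcal M_t(\bc)/K\big]\ge e^{-Kt}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal F=\{\bx:\|\bx-\ba\|\ge\mathcal M_t(\bc)/K\}$, with $K$ large enough for the steps below.
\begin{enumerate}
\item Suppose first that $\nu\ge K_0(t+K_1)$, where $K_1$ is a large absolute constant. For $|y|\le1$, (F3) lets us use \eqref{pair} for $\Qb_z$ with $k=K\nu/z$. By Lemma \ref{lem:L}, $(\bc^TD_t\bc)D_t/t\asymp|\bx_z|^2R_z^2/\nu$. Hence $\Qb_z[\mathcal F]\ge e^{-t}/8$. Now use \eqref{law2} and Proposition \ref{prop:L} at level $t+K_1$:
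\[
\Pb[\hat\bx\in\mathcal F]\ge\tfrac12\big(\Pb[\mathcal A]\,e^{-t}/8-\Pb[\mathcal A^c]\big)\ge e^{-t}/K .
\]
In the rest of the proof we may assume $3\le\nu\le Kt$.

\item By Lemma \ref{lem:L}, $\ell_t\le3t$, and $\log(\nu+2\Lambda)$ is $2$-Lipschitz. So $\Lambda\le Kt$ and $|\Lambda'|\le Kt$ on $[y_--2,y_++2]$. Let $\mathcal J$ be the interval of length $2$ centered at $(y_-+y_+)/2$. Since $\Lambda\ge3(|y|-1)_+$, the constant in \eqref{ydens} satisfies $m_0\ge1/7$. Therefore
\begin{equation}\label{lowy}
\Pb[y\in\mathcal J]\ge e^{-Kt}.
\end{equation}

\item Fix $y\in\mathcal J$, and let $y_1=y-\ell_t/2-1$ and $y_2=y+\ell_t/2+1$. Then $z_1z_2=z^2$ and $[y_-,y_+]\subseteq[y_1,y_2]\subseteq[y_--2,y_++2]$. We compare $\Qb_z$ with $\Qb_{\bar\bx,T}$ for
\[
\bar\bx=\tfrac12(\bx_{z_1}+\bx_{z_2}),\qquad T=(R_{z_1}R_{z_2})^{1/2}.
\]
Note that $(z_2-z_1)T^2\succeq D_t$ and
\[
\psi(\bar\bx)=\tfrac14\bc^T(z_1R_{z_1}+z_2R_{z_2})(R_{z_1}+R_{z_2})\bc\ge\tfrac14\bc^TD_t\bc>0 .
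\]
Let $\bz$ and $\bz'$ be the coordinates of the same point $\bx$ for the two laws. Since $R_{z_i}^{-1}(\bx-\bx_{z_i})=\bx-z_i\bv$, we have
\[
s^2|\bz'|^2\ge(\bx-\bx_{z_1})^TT^{-2}(\bx-\bx_{z_2})=(\bx-z_1\bv)^T(\bx-z_2\bv)=s^2\big(|\bz|^2-N(z_1+z_2-2z)\big).
\]
Consequently,
\[
\frac{\phi(\bz)}{\det R_z}\ge\exp\Big(\Lambda(y)-\frac{\Lambda(y_1)+\Lambda(y_2)}2\Big)\frac{\phi(\bz')}{\det T}.
\]
The first expression in \eqref{Psi} gives $\Psi(\bx,\bar\bx)\le2\Psi(\bx,\bx_z)+2\Psi(\bx_z,\bar\bx)$ and $\psi(\bx_z)\le\Psi(\bx,\bx_z)$. The second, with \eqref{slow}, gives $\Psi(\bx_z,\bar\bx)\le2\sqrt{z_2/z_1}\,\psi(\bx_z)$. So $\Psi(\bx,\bar\bx)\le e^{Kt}\Psi(\bx,\bx_z)$. By \eqref{Qdens}, we conclude that $\Qb_z\ge e^{-Kt}\,\Qb_{\bar\bx,T}$ as measures.

The variable
\[
(z_2-z_1)(N+\bz'^THT^2\bz')=N(z_2-z_1)+\bz'^T(P_{z_2}-P_{z_1})\bz'
\]
has mean $\Lambda'(y_2)-\Lambda'(y_1)\le Kt$ when $\bz'$ is standard Gaussian. By (F3), we may use \eqref{pair} with $k=Kt/(z_2-z_1)$. This gives $\Qb_{\bar\bx,T}[\mathcal F]\ge e^{-t}/8$. Thus, for an absolute constant $K_2$,
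\begin{equation}\label{lowQ}
\Qb_z[\mathcal F]\ge e^{-K_2t}\qquad(y\in\mathcal J).
\end{equation}

\item It remains to show that $L$ is rarely small. Fix $(z,S)$. The roots of \eqref{r} are $r(\bz)$ and $-r(-\bz)$, so
\[
U_i(\bz)U_i(-\bz)=(U_i^0)^2-\beta\beta_iU_i^0-\kappa\beta_i^2
\]
is a polynomial of degree at most $4$ in $\bz$. On a hyperplane through the origin on which $\beta_i=0$, it equals $(U_i^0)^2$. By \eqref{slow}, the Gaussian mean of $U_i^0$ on this hyperplane is at least $e^{-|y|}(W-1)$. This is at least $e^{-|y|}W/3$, because $W\ge\nu/2\ge3/2$.

A quartic in one standard Gaussian variable has $L^2$ norm at least $1/K$ times its absolute value at $0$. Applying this in the direction normal to the hyperplane gives $\|U_i(\bz)U_i(-\bz)\|_{L^2}\ge e^{-2|y|}W^2/K$. On the other hand, $\E|U_i|$, $\E(r^2+\kappa)$ and $\bar U_1$ are at most $Ke^{|y|}W$. By (F4), Markov's inequality and \eqref{sandwich}, there is an absolute constant $K_3$ such that
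\[
\Pb\big[L<\epsilon^{11}e^{-8|y|}/K_3\ \big|\ Z,S\big]\le K_3\epsilon\qquad(0<\epsilon<1).
\]
Choose $\epsilon=e^{-K_2t}/(2K_3)$. Since $|y|\le4t$ on $\mathcal J$, the claim follows from \eqref{law2}, \eqref{lowy} and \eqref{lowQ}.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}[Estimation for a Gaussian right-hand side]\label{prop:rand}
Let $(\ba,\bc)$ be jointly Gaussian and independent of $G$, and let $t\ge1$. Put
\[
E_1=\|\E(\ba+C_\theta\bc)\|+M_t\big(\Cov(\ba+C_\theta\bc)\big),\qquad E_2=M_t(\rho\,D_t/t),
\]
where $\rho=\E[\bc^TD_t\bc]+t\|\Cov(D_t^{1/2}\bc)\|_{op}$. Then
\[
\Pb\big[\|\ba+\hat\bx(\bc)\|>K(E_1+E_2)\big]\le K(1+\ell_t)e^{-t/16}.
\]
If $\nu\ge3$, then also $\Pb[\|\ba+\hat\bx(\bc)\|\ge(E_1+E_2)/K]\ge e^{-Kt}$.
\end{proposition}

\begin{proof}
By (F1), $\|\ba+C_\theta\bc\|\le E_1$ with probability at least $1-e^{-t}$, and $\bc^TD_t\bc\le K\rho$ with probability at least $1-e^{-t}/4$. The upper bound follows by applying Proposition \ref{prop:up} conditionally on $(\ba,\bc)$.

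For the lower bound we may assume that $t$ exceeds any fixed absolute constant. Indeed, raising $t$ to that constant cannot decrease $E_1+E_2$ by more than a constant factor. Since $\ell_t\le3t$, we may thus assume that the failure probability in Proposition \ref{prop:up} is at most $1/2$.

By (F2) for the Euclidean norm, $\bc^TD_t\bc\ge\rho/K$ with probability at least $e^{-t}/2$. Proposition \ref{prop:low} then gives $\Pb[\|\ba+\hat\bx(\bc)\|\ge E_2/K]\ge e^{-Kt}$. This suffices unless $E_1$ exceeds a large constant multiple of $E_2$. In that case, use (F2) again: with probability at least $e^{-t}/4$ we have both $\|\ba+C_\theta\bc\|\ge E_1/K$ and $\bc^TD_t\bc\le K\rho$. Given such $(\ba,\bc)$, we have $\|\hat\bx(\bc)-C_\theta\bc\|\le KE_2$ with probability at least $1/2$. The triangle inequality completes the proof.
\end{proof}

For the sharper statement we need, in the original coordinates,
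\begin{equation}\label{V}
\dot C=C_\theta(\theta C)^{-1}C_\theta,\qquad V=\frac{C_\theta}N+\frac{(\bb^T\dot C\bb)\,\dot C+\dot C\bb\bb^T\dot C}{\nu},\qquad\bXi\sim\mathcal N(0,V).
\end{equation}

\begin{proposition}[Gaussian approximation]\label{prop:gauss}
Let $1\le t\le\nu/K$ and $\epsilon=\sqrt{t/\nu}$. For a Borel set $B\subseteq\R^n$, let $B^+$ be the set of points within $\|\cdot\|$-distance $K\epsilon M_t(V)$ of $B$. Then
\[
\Pb[\uen\in B]\le(1+K\epsilon)\,\Pb[\bu_\theta+\bXi\in B^+]+Ke^{-t},
\]
and the same holds with $\uen$ and $\bu_\theta+\bXi$ interchanged.
\end{proposition}

\begin{proof}
Call two random vectors \emph{close} if they satisfy these two inequalities. Up to the value of $K$, closeness is transitive. It holds if the vectors can be coupled within distance $K\epsilon M_t(V)$ outside an event of probability $Ke^{-t}$.
\begin{enumerate}
\item Take $\bc$ as in \eqref{xhat}, with $\bxi$, $\bz$ and the points independent. Let $\bX'$ be the first $n$ entries of $\bx_Z+sR_Z\bz$. Apply \eqref{law2} and Proposition \ref{prop:L} conditionally on $\bxi$. Since $\E[L\mathbf 1_{\mathcal A^c}]\le Ke^{-t}$, the vectors $\bX(\gamma)$ and $\bX'$ are close.

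\item Let $\tau^2=|\bu_\theta|^2/\nu+\theta/N$. The function $\bxi\mapsto|C_\theta\bc|$ has Lipschitz constant at most $\sqrt{\theta/N}\le\tau$. Its mean square is
\[
|\bu_\theta|^2+\theta\tr(P_\theta R_\theta)/N+\theta^2=\nu\tau^2 .
\]
By (F1), \eqref{slow} and Proposition \ref{prop:L}, we have $s=|\bx_Z|/r=\tau(1+O(\epsilon))$ outside an event of probability $Ke^{-t}$. Define
\[
\bXi'=\eta\,\nu^{-1/2}R_\theta\bu_\theta+N^{-1/2}C_\theta H^{1/2}\bxi+\tau R_\theta\bz .
\]
If $\eta$ were standard Gaussian, $\bXi'$ would have law $\mathcal N(0,V)$, since $\dot C=\theta R_\theta^2$. By the statements on the density of $\eta$ in Proposition \ref{prop:L}, $\bXi'$ and $\bXi$ are close.

\item We have
\begin{align*}
\bX'-\bu_\theta-\bXi'={}&\big((e^y-1)R_Z-\eta\nu^{-1/2}R_\theta\big)\bu_\theta+N^{-1/2}(C_Z-C_\theta)H^{1/2}\bxi\\
&+\tau(R_Z-R_\theta)\bz+(s/\tau-1)\,\tau R_Z\bz .
\end{align*}
Condition on $Z$ with $|\eta|\le3\sqrt t$. The first term is $R_\theta$ applied to a vector of length $O(\epsilon^2)|\bu_\theta|$. Since $|\bu_\theta|^2R_\theta^2\preceq\nu V$, its norm is at most $K\epsilon\sqrt t\,\varsigma(V)$. By \eqref{slow}, the next two terms are centered Gaussians with covariance $\preceq K\epsilon^2V$, and $\tau R_Z\bz$ has covariance $\preceq KV$. By (F1) and item 2, $\bX'$ and $\bu_\theta+\bXi'$ are close.

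\item So $\bX(\gamma)$ is close to $\bu_\theta+\bXi$. In particular, $\|\bX(\pm\gamma)-\bu_\theta\|\le KM_t(V)$ outside an event of probability $Ke^{-t}$. Since $\nu\le N$, we also have $\gamma=1+O(\epsilon)$ outside such an event. The identity
\[
\bX(1)-\bX(\gamma)=\frac{1-\gamma}{2\gamma}\big(\bX(\gamma)-\bX(-\gamma)\big)
\]
shows that $\bX(1)$ and $\bX(\gamma)$ are close.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Two-sided non-asymptotic error estimator for EnKF]\label{main}
There is an absolute constant $K$ such that the following holds for all $A,C,\Sigma,\bu_0,\bd$, every $N\ge1$ and every norm on $\R^n$, with $\cE_t$ given by \eqref{Et}.
\begin{enumerate}
\item[(i)] For every $t\ge1$,
\[
\Pb[e_{\bu}>K\cE_t]\le K(1+\ell_t)\,e^{-t/16},\qquad\text{and}\qquad\ell_t\le2+2t/\nu .
\]
\item[(ii)] If $\nu\ge3$, then for $1\le t\le N$,
\[
\Pb[e_{\bu}\ge\cE_t/K]\ge e^{-Kt}.
\]
\item[(iii)] Let $q_N(p)$ and $q(p)$ be the $(1-p)$-quantiles of $e_{\bu}$ and of $\|\bu_\theta-\umap+\bXi\|$, with $\bXi$ as in \eqref{V}. For $e^{-\nu/K}\le p\le1/10$,
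\[
\Big|\frac{q_N(p)}{q(p)}-1\Big|\le K\,\frac{\log\nu+\sqrt{\log(1/p)}}{\sqrt\nu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:rand} with $\ba=-\umap$ and with $\bc$ from \eqref{xhat}. By item 4 of Lemma \ref{lem:L},
\[
E_1=\|\bu_\theta-\umap\|+M_t(\theta P_\theta R_\theta/N),\qquad\rho=\bb^TD_t\bb+\frac{k_t+t\|HD_t\|_{op}}N\asymp\bb^TD_t\bb+\frac{t+\sqrt{t\nu}}N .
\]
By item 3 of the same lemma,
\[
\theta P_\theta R_\theta+\big(1+\sqrt{\nu/t}\,\big)D_t\asymp\theta P_\theta R_\theta+\theta R_\theta^2+D_t=C_\theta+D_t\asymp C_{z_+}.
\]
Hence $E_1+E_2\asymp\cE_t$, and (i) and (ii) hold with $\bX(\gamma)$ in place of $\uen$.

To pass to $\bX(1)$, let $f(\alpha)=\|\bX(\alpha)-\umap\|$. Since $\bX$ is affine,
\[
f(\alpha)\le(1+\alpha/\alpha')\max\{f(\alpha'),f(-\alpha')\}\qquad(\alpha,\alpha'>0).
\]
The variable $\gamma$ is independent of $f$, and $\Pb[\gamma\ge1/2]\ge1/K$. So $\Pb[f(1)>3x]\le K\,\Pb[f(\gamma)>x]$, which gives (i). In the other direction, for $\gamma_0>1$,
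\[
\Pb[f(\gamma)\ge x]\le2\,\Pb[(1+\gamma_0)f(1)\ge x]+e^{-N(\gamma_0-1)^2/2}.
\]
Since $t\le N$, taking $\gamma_0$ to be a large absolute constant gives (ii).

For (iii), use Proposition \ref{prop:gauss} with $t=\log(\nu/p)$, so that $e^{-t}\le\epsilon p$. Applying it to complements of balls centered at $\umap$ gives
\[
q(pe^{K\epsilon})-K\epsilon M_t(V)\le q_N(p)\le q(pe^{-K\epsilon})+K\epsilon M_t(V).
\]
By the Gaussian isoperimetric inequality \cite{blm}, increments of $q$ are at most $\varsigma(V)$ times the corresponding increments of the standard normal quantile. Thus $|q(pe^{\pm K\epsilon})-q(p)|\le K\epsilon\,\varsigma(V)$, and so $|q_N(p)-q(p)|\le K\epsilon M_t(V)$. By (F2) at level $\log(1/(3p))\ge1$, we have $M_t(V)\le K\sqrt{t/\log(1/p)}\;q(p)$. The relative error is therefore at most $Kt/\sqrt{\nu\log(1/p)}$, which implies (iii).
\end{proof}

Evaluating $\cE_t$ requires the spectrum $(h_j)$. For the maximum norm used in \cite{kwbn}, a simpler bound needs only the three scalars
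\[
d_s=\sum_j\frac{h_j}{1+h_j}\le\operatorname{rank}A,\qquad\varrho=|C^{-1/2}(\umap-\bu_0)|,\qquad\varsigma_1^2=\max_i\,(C_1)_{ii}\le\max_iC_{ii}.
\]
These are the effective dimension, the size of the update in prior units, and the largest posterior variance.

\begin{corollary}\label{cor}
If $N\ge2d_s$ and $1\le t\le N/2$, then with probability at least $1-Ke^{-t/16}$,
\[
\|\uen-\umap\|_\infty\le K\varsigma_1\Big(\frac{\varrho\,d_s}{N}+(1+\varrho)\sqrt{\frac{\log n+t}{N}}\Big).
\]
\end{corollary}

\begin{proof}
From $\Lambda'(0)=0$ we get $1-\theta\le d_s/N\le1/2$. So $\nu\ge N\theta\ge N/2\ge t$ and $\ell_t\le4$. In normalized coordinates, $\varrho=|R_1\bb|$ and $\umap-\bu_\theta=(1-\theta)R_\theta R_1\bb$, while $R_\theta^2\preceq4C_1$. Hence the bias is at most $2\varrho\,\varsigma(C_1)d_s/N$. Lemma \ref{lem:L} gives $D_t\preceq K\sqrt{t/N}R_1^2$ and $C_{z_+}\preceq KC_1$, so $V_t\preceq K(1+\varrho^2)C_1/N$. For the maximum norm in the original coordinates, $\varsigma(C_1)=\varsigma_1$ and $M_t(C_1)\le\varsigma_1(\sqrt{2\log(2n)}+\sqrt{2t})$. Now apply Theorem \ref{main}(i).
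\end{proof}

\begin{remark}[Choice of the ensemble size]
By Corollary \ref{cor}, accuracy $\varepsilon$ in the maximum norm is reached with probability at least $1-p$, $p\le1/2$, as soon as
\begin{equation}\label{size}
N\ge K\max\Big\{d_s,\ \log\frac1p,\ \frac{\varsigma_1\varrho\,d_s}{\varepsilon},\ \frac{\varsigma_1^2(1+\varrho)^2}{\varepsilon^2}\log\frac np\Big\}.
\end{equation}
Compared with \cite[Theorem 1]{kwbn}, the factors $n$ and $m$, the condition number and the restriction on $\varepsilon$ have disappeared. Part (ii) of Theorem \ref{main} also tells us when an ensemble is too small: if $\cE_t>K\varepsilon$, the failure probability is at least $e^{-Kt}$.
\end{remark}

\begin{remark}[The small noise limit]
Let $\Sigma=\mu I$, and keep $A,C,\bu_0,\bd$ fixed. Then $\varrho\le|(AC^{1/2})^\dagger(\bd-A\bu_0)|$ for all $\mu$, so the right-hand side of \eqref{size} stays bounded as $\mu\to0$. For a fixed absolute accuracy, the divergence of the sample sizes required by the bounds of \cite{ags,kwbn} is therefore not a property of the filter.
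\end{remark}

\begin{remark}[Centered and square root updates]
The updates studied in \cite{ags} use the centered sample covariance. With $N+1$ members, and in normalized coordinates, this covariance is distributed as the leading $n\times n$ block of $GG^T/N$, independently of $\overline\del$ and $\overline\sig$. The error of the perturbed observation mean is then $\ba+\hat\bx(\bc)$, with
\[
\ba=\overline\del-\umap,\qquad\bc=\big(\bb-H\overline\del+A^T\Sigma^{-1}\overline\sig,\ 0\big).
\]
For the square root update, drop $\overline\sig$. Proposition \ref{prop:rand} thus gives upper bounds in every norm for both updates, and matching lower bounds when $\nu\ge3$.
\end{remark}

\begin{remark}[Related work on sketching and ridge regression]
The vector $\hat\bx(\bc)$ solves a ridge problem with a Gaussian sketch, and the quantities $\theta$ and $\nu$ are known in that literature. The equation $\Phi'(\theta)=0$ defines the effective regularization of Jacot et al.\ \cite{jacot} and LeJeune et al.\ \cite{lejeune}. The number $\nu$ appears in the dimension-free formulas for the quadratic risk of Cheng and Montanari \cite{cm}. Liu and Sch\"afer \cite{ls} bound the bias of sketched ridge regression in the maximum norm, in terms of the ambient dimension.

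Approximating a ridge estimator by a Gaussian sequence model, as in Proposition \ref{prop:gauss}, is an idea from the convex Gaussian min-max theory \cite{toh}. Han and Xu \cite{hx} carried it out for Euclidean Lipschitz test functions, with dimension proportional to the sample size and constants depending on the covariance. Kac--Rice formulas for empirical risk minimizers were used in \cite{ams}. To our knowledge, these works contain no counterpart of the two-root estimator \eqref{Vt}, which remains accurate where the Gaussian approximation fails.
\end{remark}

\section{Verification on Two Model Problems}\label{sec:ex}

\subsection{Mildly ill-posed problem with a small ensemble}

Let $\Sigma=\mu I$ and $n\ge4N$. Suppose that the decreasingly ordered eigenvalues satisfy $h_{2j}\ge c_0h_j$ for $j\le2N$, with $c_0\in(0,1]$. This holds for polynomial decay, and it does not depend on $\mu$. We claim that
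\[
\nu\ge c_0N/6 .
\]
Evaluate $P,R$ at $\theta$, and let $k$ be the number of indices with $P_j\ge1/2$. Since $\tr P<N$, we have $k\le2N$. For $k<j\le2k$ we have $P_j\ge c_0/2$, so $\sum_{j\le k}P_j\le(2/c_0)\sum_{j>k}P_j$. Also $\sum_{j>k}P_j\le2\tr PR$. Hence $N=N\theta+\tr P\le6\nu/c_0$, as claimed.

So all three parts of Theorem \ref{main} apply once $N\ge K/c_0$, for every $\mu$, even when $N\ll d_s$. At a fixed confidence level, the error is determined to relative accuracy $K\log N/\sqrt{c_0N}$. The filter fluctuates around $\bu_\theta$, which is the exact MAP point for the larger noise variance $\mu/\theta$.

\subsection{Accurate observations and one unobserved variable}

Let $n=m+1$, $C=I$, $A=[I_m\ \ 0]$, $\Sigma=\mu I$, $\bu_0=0$, $|\bd|=1$ and $N\ge m+3$. Use the maximum norm, and let $\mu\to0$. In the limit, $\nu=N-m$, $\theta=\nu/N$ and $\Lambda(y)=\nu(e^y-1-y)$. The bias vanishes, and the only nonzero entry of $V_t$ is
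\[
\frac{z_+}N+\frac{(z_+-z_-)^2}{t\,z_+z_-}.
\]
For $t\ge\nu$ we have $e^{y_+}\asymp t/\nu$ and $e^{y_-}\asymp e^{-t/\nu}$. Together with item 3 of Lemma \ref{lem:L}, this gives
\[
\cE_t\asymp\sqrt{t/\nu}\;e^{t/(2\nu)},\qquad1\le t\le N .
\]
Theorem \ref{main} thus predicts Gaussian tails for $t\ll\nu$, and polynomial tails with exponent of order $\nu$ for $\nu\ll t\le N$.

This can be checked directly. Let $G_1$ consist of the first $m$ rows of $G$. Given $G_1$, the limiting error in the last variable is a centered Gaussian with variance $\bd^T(G_1G_1^T)^{-1}\bd+O(1/N)$. The first term is the reciprocal of a $\chi^2_{\nu+1}$ variable, so the tail is that of a Student law with $\nu+1$ degrees of freedom. In particular, part (iii) cannot be extended to $\log(1/p)\gg\nu$.

The same problem shows that part (ii) needs a lower bound on $\nu$. For $N=m$ and $\mu\to0$, we have $\nu\to0$ and $\cE_t\to\infty$, whereas the error converges in law to a finite limit.

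\section{Conclusion}

We have shown that the error of the EnKF for a linear Gaussian inverse problem is governed, in every norm, by the scalar function $\Phi$. Its minimizer gives the bias. The endpoints of its sublevel sets give the fluctuations, both where these are Gaussian and where they are heavy-tailed. The upper and lower bounds agree up to absolute constants in the error and in the confidence exponent, and in the Gaussian range the leading constant is exact. We have not computed the absolute constants. The lower bound leaves open the cases $\nu<3$ and $t>N$, and our proofs are limited to a single update with a Gaussian ensemble.

\end{document}
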